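\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\bm Y}\newcommand{\bx}{\bm x}
\newcommand{\Si}{\bm\Sigma}\newcommand{\Ga}{\bm\Gamma}\newcommand{\Ps}{\bm\Psi}
\newcommand{\um}{\underline m}\newcommand{\cC}{\mathcal C}\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
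\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{All joint limit laws for LSS of sample covariance matrices\\ with finitely many diverging spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the population has diverging spikes, the known central limit theorems for $h$ linear spectral statistics (LSS) normalize each statistic separately, and the Gaussian limit may live on a proper subspace. We ask what happens in the remaining directions, and we determine all limit laws under arbitrary affine normalization. The data are real with four moments, and the dimension is proportional to the sample size. The number of diverging spikes is fixed, while their sizes, spacings and eigenvectors are arbitrary. The kernels include polynomials, powers and logarithms. The limits are built from traces of powers of small Gaussian matrices, and an explicit finite maximization decides which powers appear. For Gaussian data with simple spikes of generic polynomial size, the limit laws correspond one-to-one to the partitions of $h$, the normal law being $1+\dots+1$. As a by-product, a conjecture of Liu, Hu, Bai and Song is disproved and corrected.
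\end{abstract}

\section{Introduction}

A high-dimensional covariance structure is usually examined through several summaries of the sample spectrum at once. Let $\bX$ be a $p\times n$ matrix with i.i.d.\ standardized entries, let $\bT$ be deterministic, and let $\bB=n^{-1}\bT\bX\bX^\top\bT^\top$ be the sample version of $\Si=\bT\bT^\top$. For a kernel function $f$, the quantity $\tr f(\bB)$ is a linear spectral statistic (LSS). Vectors of LSS occur, for example, in the following procedures.
\begin{itemize}
\item \textit{John's sphericity test} uses $(\tr\bB,\tr\bB^2)$.
\item \textit{The likelihood ratio test of sphericity} uses $(\tr\bB,\log\det\bB)$.
\item \textit{Moment estimators of the population spectrum} use $(\tr\bB,\dots,\tr\bB^h)$.
\end{itemize}

Bai and Silverstein \cite{BS04} proved a central limit theorem (CLT) for such vectors when $p/n$ converges and $\|\Si\|$ is bounded. Their moment conditions were relaxed in \cite{ZBY,NY}. Boundedness fails in factor models, where a pervasive factor produces an eigenvalue of order $p$, and in signal detection with weak noise. For such populations Yin \cite{Yin} treated polynomial kernels, and Liu, Bai, Hu and Song \cite{LBHS} treated general kernels by splitting the LSS into a spiked part and a bulk part. The closest result to ours is the CLT of Liu, Hu, Bai and Song \cite{LHBS} for a fixed number of diverging spikes. See also \cite{BY,CHP,JB} for the spiked eigenvalues themselves, \cite{ZZPZ} for their independence from the LSS in the bounded case, and \cite{ZY} for standardized variables.

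The joint CLTs of \cite{LBHS,LHBS} divide each statistic by its own scale. If $K$ distinct spikes dominate all $h$ statistics, the limiting covariance matrix has rank at most $K$, so at least $h-K$ directions are collapsed to a point. These directions matter whenever one statistic is regressed on the others or a covariance matrix is inverted. We therefore ask: \emph{what is the full $h$-dimensional limit law?} In \cite[Remark 3.4]{LHBS} it is conjectured that whitening always gives a standard normal vector.

We show that the normal law is one member of a larger family. A simple spike with normalized fluctuation $\gamma$ supplies the sources of randomness $\gamma,\gamma^2,\gamma^3,\dots$, each weaker than the preceding one by a factor $n^{-1/2}$. The bulk supplies $h$ Gaussian sources. Theorem \ref{main} says exactly which sources the $h$ statistics resolve, for every configuration of the spikes, including the critical ones. For simple spikes of generic polynomial size and, say, Gaussian data, the limit is
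\begin{equation}\label{Lpi}
\mathcal L_\pi=\text{law of }\big(N_1,N_1^2,\dots,N_1^{\pi_1};\ N_2,N_2^2,\dots,N_2^{\pi_2};\ \dots\big),
\end{equation}
where $\pi$ is a partition of $h$ and the $N_k$ are independent standard normal variables. Theorem \ref{part} shows that every partition occurs.

The splitting of the LSS and the contour correction in its centering come from \cite{LBHS}, and the reduction of the spikes to a small matrix follows \cite{BY}. Normalizing by a submatrix of maximal determinant is a device from numerical linear algebra \cite{GT}. Related expansions of minors appear in the flat limit of kernel matrices \cite{BU}, and nonstandard limits caused by singular covariances are familiar from Wald tests \cite{DX}. To our knowledge, the classification below is new.

Section 2 fixes the model, and Section 3 states the results. Section 4 works out examples. All proofs are in Section 5.

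\section{Notations and assumptions}

We write $a_n\asymp b_n$ if $|a_n/b_n|$ is bounded away from $0$ and $\infty$ for large $n$. The letter $C$ denotes a constant, $|\cdot|$ the Euclidean norm of a real or complex vector, and $\lambda_1\ge\dots\ge\lambda_p$ the eigenvalues of $\bB$.

\begin{assumption}\label{A1}
The entries of $\bX=(\bx_1,\dots,\bx_n)$ are real and i.i.d., with a fixed law of mean $0$, variance $1$ and fourth cumulant $\beta\in(-2,\infty)$. Moreover $p/n\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A2}
$\bT=\mathbf V\diag(\bD_1,\bD_2)^{1/2}(\bU_1,\bU_2)^\top$, with $\mathbf V$ and $(\bU_1,\bU_2)$ orthogonal. The diagonal matrix $\bD_1$ has a fixed size $M$, and its diagonal entries tend to infinity. The diagonal matrix $\bD_2\ge0$ is bounded, and its spectral distribution $H_n$ converges to $H\ne\delta_0$.
\end{assumption}

Put $\cI=[\liminf\lambda_{\min}(\bD_2)\,1_{\{c<1\}}(1-\sqrt c)^2,\ \limsup\|\bD_2\|(1+\sqrt c)^2]$.

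\begin{assumption}\label{A3}
The kernels $f_1,\dots,f_h$ are real on $[\min\cI,\infty)$. They are analytic on a domain containing this half-line and a sector $\{|z|>R,\ |\arg z|<\epsilon\}$. The functions $g_i(z)=zf_i'(z)$ are positive and monotone for large real $z$, and
\[
g_i(x\zeta)/g_i(x)\to\zeta^{a_i}\quad(x\to\infty),\qquad a_1>a_2>\dots>a_h,
\]
locally uniformly in $|\arg\zeta|<\epsilon$.
\end{assumption}

Let $\Ga=\bU_2\bD_2\bU_2^\top$, $c_n=(p-M)/n$ and $\bS_{22}=n^{-1}\bD_2^{1/2}\bU_2^\top\bX\bX^\top\bU_2\bD_2^{1/2}$. Let $F^{c_n,H_n}$ be the generalized Mar\v{c}enko--Pastur law and $\underline F_n$ its companion law. The Stieltjes transform $\um_n$ of $\underline F_n$ solves
\begin{equation}\label{MP}
z=-1/\um_n+n^{-1}\tr\Ga(\bI+\um_n\Ga)^{-1},
\end{equation}
and its limit is denoted by $\um$. Fix a closed rectangle in the domain of the kernels that is symmetric about the real axis, has $\cI$ in its interior, and contains $0$ only if $0\in\cI$. Let $\cC$ be its boundary. For $f$ analytic near this rectangle and real on the real axis, put
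\[
Q_n(f)=\tr f(\bS_{22})-(p-M)\int f\,dF^{c_n,H_n}-\mu_n(f),
\]
where $\mu_n$ is the deterministic linear bias functional of Najim and Yao. Apply \cite[Theorems 2 and 3]{NY} to the population matrix $\Ga$ and a smooth cut-off of $f$. They state that the L\'evy--Prokhorov distance between the law of $Q_n(f)$ and $N(0,v_n(f,f))$ tends to zero. Here, with $\bP(z)=\um_n\Ga(\bI+\um_n\Ga)^{-1}$,
\begin{equation}\label{vn}
v_n(f,\tilde f)=\oint_\cC\oint_\cC\frac{f'(z)\tilde f'(w)}{(2\pi\mathrm i)^2}
\Big[-2\log\Big(1-\frac{\tr\bP(z)\bP(w)}n\Big)+\frac\beta n\sum_{t=1}^p\bP_{tt}(z)\bP_{tt}(w)\Big]dz\,dw .
\end{equation}
This is their covariance kernel (2.9)--(2.13), integrated by parts.

\begin{assumption}\label{A4}
The set $\{1,\dots,M\}$ splits into fixed consecutive blocks $J_1,\dots,J_K$ of sizes $m_1,\dots,m_K$. The $k$th block of $\bD_1$ is $\alpha_k(\bI+n^{-1/2}(\bm\Delta_k+o(1)))$, where $\bm\Delta_k$ is fixed with trace zero, and $\sqrt n(1-\alpha_{k+1}/\alpha_k)\to\infty$. The ratios $\alpha_{k+1}/\alpha_k$ converge, and so do the sums $\sum_tu_{ti}u_{tj}u_{tk}u_{tl}$ of entries of $\bU_1$. The matrix $(v_n(f_i,f_j))$ has a limit $\bm\Omega$.
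\end{assumption}

\begin{remark}
Assumption \ref{A4} only selects a subsequence. Order the spikes, make $\sqrt n$ times each consecutive relative gap converge in $[0,\infty]$, cut where the limit is infinite, and let $\alpha_k$ be the block averages. The other quantities are bounded (see Lemma \ref{nondeg} for $v_n$).
\end{remark}

\begin{remark}
Our question depends only on the span of the kernels modulo constants. The span of finitely many real powers, rational functions and functions $\log(x+\tau)$, all regular on $[\min\cI,\infty)$, has a basis satisfying Assumption \ref{A3}. To find it, eliminate leading terms in the expansions of $zf'(z)$ at infinity. We do not treat equal indices $a_i$, complex data, or $M\to\infty$.
\end{remark}

\section{Main Results}

Define $\phi(x)=x(1+n^{-1}\tr\Ga(x\bI-\Ga)^{-1})$ and $\phi_k=\phi(\alpha_k)$. Let $\bY_n\in\mathbb R^h$ have the coordinates
\[
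Y_{ni}=\tr f_i(\bB)-\sum_{k=1}^Km_kf_i(\phi_k)-(p-M)\int f_i\,dF^{c_n,H_n}-\mu_n(f_i)-\frac M{2\pi\mathrm i}\oint_\cC f_i(z)\frac{(z\um(z))'}{z\um(z)}\,dz .
\]
Let $\bW$ be the centered Gaussian symmetric $M\times M$ matrix such that, for symmetric $\bE$,
\begin{equation}\label{W}
\Var\tr(\bE\bW)=2\tr\bE^2+\beta\lim\sum_t[\bU_1\bE\bU_1^\top]_{tt}^2 .
\end{equation}
Put $\bG_k=[\bW]_{kk}+\bm\Delta_k$, where $[\bW]_{kk}$ is the diagonal block on $J_k$. Let $\bm Z\sim N_h(0,\bm\Omega)$ be independent of $\bW$.

The sources of randomness are indexed by the pairs $(k,r)$ with $1\le k\le K$ and $1\le r\le h$, and by the integers $1\le i\le h$. Each index has a random variable $\xi$ and a row of a $(Kh+h)\times h$ matrix $\bA_n$:
\[
\xi_{(k,r)}=\tr\bG_k^r,\quad[\bA_n]_{(k,r),j}=\frac{\phi_k^r\,f_j^{(r)}(\phi_k)}{r!\,n^{r/2}};
\qquad\quad
\xi_i=Z_i,\quad[\bA_n]_{i,j}=\delta_{ij}.
\]
For a set $S$ of $h$ indices, $\bA_n[S]$ is the square matrix formed by these rows.

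A \emph{profile} is a vector $d=(d_1,\dots,d_K)$ of nonnegative integers whose partial sums $\sigma_k=d_1+\dots+d_k$ are at most $h$. With $\sigma_0=0$, its index set and its weight are
\begin{gather}
S(d)=\{(k,r):r\le d_k\}\cup\{i:i>\sigma_K\},\nonumber\\
w_n(d)=\prod_{k=1}^K\Big(n^{-d_k(d_k+1)/4}\prod_{i=\sigma_{k-1}+1}^{\sigma_k}g_i(\alpha_k)\Big)\prod_{k<l}\Big(1-\frac{\alpha_l}{\alpha_k}\Big)^{d_kd_l}.\label{weight}
\end{gather}
We call $d$ \emph{dominant} if $w_n(d')/w_n(d)$ has a finite limit for every profile $d'$. There are finitely many profiles, so a dominant one always exists along a subsequence.

\begin{thm}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, let $d$ be dominant and $S=S(d)$. Then $\bA_n[S]$ is invertible for large $n$, the matrix $\bA_n\bA_n[S]^{-1}$ has a limit $(\theta_{ts})$, and
\[
(\bA_n[S]^\top)^{-1}\bY_n\dto\bm\eta,\qquad\eta_s=\xi_s+\sum_{t\notin S}\theta_{ts}\xi_t\quad(s\in S).
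\]
For $t\notin S$, we have $\theta_{ts}\ne0$ if and only if replacing $s$ by $t$ in $S$ gives $S(d')$ for a dominant profile $d'$. In particular, if $d$ is the only dominant profile, then
\[
\bm\eta=\big(\tr\bG_1,\dots,\tr\bG_1^{d_1};\ \dots;\ \tr\bG_K,\dots,\tr\bG_K^{d_K};\ Z_{\sigma_K+1},\dots,Z_h\big).
\]
In all cases $\bm\eta$ is not supported on a hyperplane, and every weak limit of deterministic affine images of $\bY_n$ is an affine image of $\bm\eta$.
\end{thm}

\begin{remark}
By passing to subsequences, Theorem \ref{main} describes every affine limit law under Assumptions \ref{A1}--\ref{A3}. The dominant profiles do not depend on $c$, $H$, $\beta$, the multiplicities or the eigenvectors. The kernels enter them only through the values $\alpha_kf_i'(\alpha_k)$.
\end{remark}

If $\alpha_k=n^{t_k+o(1)}$ with $t_1>\dots>t_K>0$, then $w_n(d)=n^{\Pi(d)+o(1)}$, where
\[
\Pi(d)=\sum_{k=1}^K\Big[t_k(a_{\sigma_{k-1}+1}+\dots+a_{\sigma_k})-\frac{d_k(d_k+1)}4\Big].
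\]

\begin{thm}\label{part}
Under Assumptions \ref{A1}--\ref{A4}, suppose that the spikes are of this form and that $a_h>0$.
\begin{enumerate}
\item[(a)] For $(t_1,\dots,t_K)$ outside finitely many hyperplanes, $\Pi$ has a unique maximizer $d$. It is the only dominant profile, and $d_1\ge\dots\ge d_K$.
\item[(b)] Every profile with $d_1\ge\dots\ge d_K$ is the unique maximizer on a nonempty open convex polyhedron of exponents.
\item[(c)] Suppose also that all $m_k=1$, and that $\beta=0$ or $\bT^\top\bT$ is diagonal. On that polyhedron the law of $\bm\eta$ is, up to an invertible linear map, the law $\mathcal L_\pi$ in \eqref{Lpi}. Here $\pi$ consists of the nonzero $d_k$ and $h-\sigma_K$ ones. Distinct partitions give affinely inequivalent laws, and every partition of $h$ occurs if $K\ge\lfloor h/2\rfloor$.
\end{enumerate}
\end{thm}

Finally, let $\Ps_n$ be the covariance matrix of the first-order approximation
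$\big(Z_i+n^{-1/2}\sum_kg_i(\phi_k)\tr\bG_k\big)_{i\le h}$, and let $\tilde\Ps_n$ be its correlation matrix. Both are invertible, by Lemma \ref{nondeg}.

\begin{cor}\label{conj}
In the setting of Theorem \ref{main}, the following are equivalent:
\begin{enumerate}
\item[(i)] some deterministic affine images of $\bY_n$ converge to $N_h(0,\bI)$;
\item[(ii)] $\Ps_n^{-1/2}\bY_n\dto N_h(0,\bI)$;
\item[(iii)] every dominant profile has all $d_k\le1$.
\end{enumerate}
If $K=1$ or $\lim\alpha_2/\alpha_1<1$, they are also equivalent to $n\lambda_{\min}(\tilde\Ps_n)\to\infty$.
\end{cor}

\begin{remark}
The conjecture in \cite[Remark 3.4]{LHBS} asks only that the correlation matrix be invertible. Example 2 below refutes it, and Corollary \ref{conj} gives the missing condition. Our $\Ps_n$ retains the covariances between different $\tr\bG_k$. These do not appear in \cite{LHBS}, and they vanish if $\beta=0$ or $\bT^\top\bT$ is diagonal.
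\end{remark}

\section{Examples}

The examples are exact consequences of the results, and no simulation is involved. We take Gaussian data and $\bD_2=\bI$.

\medskip\noindent\textbf{Example 1: one simple spike.}
Let $\alpha_1=n^t$. Since $w_n(d)/w_n(d-1)=g_d(\alpha_1)n^{-d/2}$, the $d$th power enters at $t=d/(2a_d)$ if $a_d>0$, and never otherwise. For $(\tr\bB,\dots,\tr\bB^4)$ the limit is $\mathcal L_\pi$ with
\[
\begin{array}{c|cccc}
t&(0,\frac13)&(\frac13,\frac34)&(\frac34,2)&(2,\infty)\\[2pt]\hline
\pi&1+1+1+1&2+1+1&3+1&4
\end{array}
\]
For $(\tr\bB,\tr\bB^{1/2},\log\det\bB)$ with $c<1$, the partition is $1+1+1$ for $t<2$ and $2+1$ for all $t>2$.

\medskip\noindent\textbf{Example 2: one pervasive factor.}
Let $M=1$, $\alpha_1/n\to\vartheta\in(0,\infty)$, $f_1=x^2$ and $f_2=x$. Both $d=1$ and $d=2$ are dominant, and
\[
\Big(\frac{\sqrt n}{\phi_1}Y_{n2},\ \frac{Y_{n1}}{\phi_1}-2Y_{n2}\Big)\dto(G,\ \vartheta G^2-2Z_2),
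\]
where $G\sim N(0,2)$ and $Z_2\sim N(0,2c)$ are independent. Hence no affine normalization of $(\tr\bB,\tr\bB^2)$ converges to $N_2(0,\bI)$ in the standard one-factor model.

\medskip\noindent\textbf{Example 3: multiple spikes.}
The second simulation design of \cite{LBHS} has the spikes $n^{1/2}$, $n^{1/3}-1$ and $n^{1/4}-2$, each of multiplicity six. For the first four moments, $\Pi(2,1,0)=13/6$, and $\Pi\le2$ at every other profile. The limit is $(\tr\bG_1,\tr\bG_1^2,\tr\bG_2,Z_4)$, where $\bG_1$ and $\bG_2$ are independent $6\times6$ GOE matrices.

\section{Technical proofs}
\subsection{Some primary definitions and lemmas}

Put
\begin{gather*}
\bB_0=n^{-1}\bX^\top\Ga\bX,\qquad\bR(z)=(\bB_0-z\bI)^{-1},\\
\bN(z)=n^{-1}\bU_1^\top\bX\bR(z)\bX^\top\bU_1,\qquad\bW_n=\sqrt n\,(n^{-1}\bU_1^\top\bX\bX^\top\bU_1-\bI).
\end{gather*}
We use three known facts.
\begin{itemize}
\item With probability tending to one, $\lambda_{M+1},\dots,\lambda_p$ and the eigenvalues of $\bS_{22}$ lie in any given neighborhood of $\cI$. This follows from interlacing and the limits of the extreme eigenvalues of $n^{-1}\bX\bX^\top$ \cite{BS10}. Outside this event the statistics may be defined arbitrarily.
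\item Both $\um_n$ and, in probability, $n^{-1}\tr\bR$ converge to $\um$ uniformly near $\cC$ \cite{BS10}. The limiting form of \eqref{MP} shows that $\um$ has no zero there.
\item $\tr\bR-n\um_n=O_P(1)$ uniformly on the boundary of a rectangle whose interior contains $[0,\max\cI]$ \cite[Lemma 1.1]{BS04}.
\end{itemize}
Also, $\um_n(\phi_k)=-1/\alpha_k$ by \eqref{MP}. Since $\phi(x)=x+O(1)$ and $\phi'(x)=1+O(x^{-2})$,
\begin{equation}\label{phi}
\phi_k\sim\alpha_k,\qquad1-\phi_l/\phi_k\sim1-\alpha_l/\alpha_k\quad(k<l).
\end{equation}

Lemmas \ref{nondeg}--\ref{joint} provide the probabilistic input. Versions of Lemma \ref{joint} appear in \cite{JB,LHBS,ZZPZ}. We prove it because we need all blocks jointly, with relative gaps that may tend to zero.

\begin{lemma}\label{nondeg}
We have $v_n(f,f)\le C\sup_\cC|f'|^2$. The Gaussian vector $(\bG_1,\dots,\bG_K,\bm Z)$ is nondegenerate.
\end{lemma}

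\begin{proof}
The imaginary part of \eqref{MP} gives
\[
n^{-1}\tr\bP(z)\bP(\bar z)=1-|\um_n(z)|^2\Big/\int|x-z|^{-2}d\underline F_n(x)\le1-1/C\qquad(z\in\cC).
\]
By the Cauchy--Schwarz inequality, the bracket in \eqref{vn} is bounded and its logarithm can be expanded. This proves the first claim. With the real symmetric matrices $\bP_r=(2\pi\mathrm i)^{-1}\oint_\cC f'(z)\bP(z)^{\otimes r}dz$, we obtain
\[
v_n(f,f)=\sum_{r\ge1}\frac{2\tr\bP_r^2}{rn^r}+\frac\beta n\sum_t[\bP_1]_{tt}^2\ge\min(1,1+\beta/2)\,v_n^0(f,f),
\]
where $v_n^0$ is the form with $\beta=0$. The limit of $v_n^0(f,f)$ is the Gaussian variance of \cite[Section 1]{BS04}, namely
\[
\frac1{\pi^2}\iint f'(x)f'(y)\log\left|\frac{\um(x)-\overline{\um(y)}}{\um(x)-\um(y)}\right|dx\,dy .
\]
Only the open set $\{x>0:\Im\um(x)>0\}$ contributes. It is nonempty because $H\ne\delta_0$, and $\um$ is injective on it by the limiting form of \eqref{MP}. The integral is the Green energy, in the upper half-plane, of the image of $f'(x)\,dx$ under $\um$. A nonzero signed measure of finite Green energy has positive energy \cite{Lan}. A nontrivial combination of the $f_i$ is nonconstant, since the $a_i$ are distinct. Hence $\bm\Omega$ is positive definite. Finally, \eqref{W} is at least $\min(2,2+\beta)\tr\bE^2$.
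\end{proof}

\begin{lemma}\label{quad}
$\bN\to\um\bI$ in probability, uniformly near $\cC$. For deterministic $x=x_n\to\infty$,
\[
-x\bN(x)=-x\um_n(x)\bI+n^{-1/2}(\bW_n+o_P(1)).
\]
\end{lemma}

\begin{proof}
Take a unit vector $\bm u$ in the range of $\bU_1$, and put $\bm y=\bX^\top\bm u$ and $e(z)=n^{-1}(\bm y^\top\bR\bm y-\tr\bR)$. Let $z$ lie in a bounded set, with $\nu=|\Im z|>0$. The subscript $(1)$ indicates that the first column of $\bX$ has been deleted. Define
\begin{gather*}
\bm v=n^{-1}\Ga\bX_{(1)}\bR_{(1)}\bm y_{(1)},\qquad q(z)=n^{-1}\bx_1^\top\bK(z)\bx_1,\\
\bK(z)=\Ga^{1/2}\big(n^{-1}\Ga^{1/2}\bX_{(1)}\bX_{(1)}^\top\Ga^{1/2}-z\bI\big)^{-1}\Ga^{1/2}.
\end{gather*}
With $\psi=(\bm u-\bm v)^\top\bx_1$, block inversion gives
\begin{equation}\label{schur}
[\bR\bm y]_1=\bR_{11}\psi,\qquad\bm y^\top\bR\bm y-\bm y_{(1)}^\top\bR_{(1)}\bm y_{(1)}=\bR_{11}\psi^2,\qquad\bR_{11}=-\frac1{z+zq}.
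\end{equation}
The vector $\bm v$ is independent of $\bx_1$, and it satisfies $\bm u^\top\bm v=0$ and $|\bm v|\le C\nu^{-1}n^{-1/2}|\bm y_{(1)}|$. Hence $\E y_1\psi=1$ and $\E|\psi|^4\le C\nu^{-4}$.

Deleting a column changes $\tr\bR$ and $\tr\bK$ by at most $C/\nu$. The Efron--Stein inequality and the variance bound for quadratic forms therefore give $\Var e\le C/(n\nu^6)$ and $\Var q\le C/(n\nu^2)$. Since $\Im(zq)\,\Im z\ge0$, both $|z+zq|$ and $|z+z\E q|$ are at least $\nu$. Thus $\Var\bR_{11}\le C/(n\nu^6)$. By exchangeability of the columns,
\[
\E e=\E\big[(\bR_{11}-\E\bR_{11})(y_1\psi-1)\big]=O(n^{-1/2}\nu^{-4}).
\]
It follows that $\E|\sqrt n\,e(z)|^{1/8}\le C\nu^{-1/2}$, which is locally integrable in the plane. Fix a compact set disjoint from $\cI\cup\{0\}$. With probability tending to one, $e$ is analytic on a fixed neighborhood of it, and $|e|^{1/8}$ is then subharmonic. The mean value inequality on discs gives $e=O_P(n^{-1/2})$ uniformly on the compact set. Polarization proves the first claim.

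The same bound and the third fact above show that $\sqrt n(\bN-\um_n\bI)=O_P(1)$ on the boundary of a large rectangle. With probability tending to one this function is analytic outside the rectangle, and its Laurent series starts with $-\bW_n/z$. By Cauchy's formula its value at $x$ is $-\bW_n/x+O_P(x^{-2})$.
\end{proof}

Define $\gamma_j=\sqrt n(\lambda_j/\phi_k-1)$ for $j\in J_k$, and
\[
Z_{ni}=Y_{ni}-\sum_k\sum_{j\in J_k}\big(f_i(\lambda_j)-f_i(\phi_k)\big).
\]

\begin{lemma}\label{joint}
Jointly in distribution, $(\gamma_j)_{j\in J_k}$ converges to the ordered eigenvalues of $\bG_k$ for $k\le K$, and $(Z_{ni})_{i\le h}$ converges to $\bm Z$.
\end{lemma}

\begin{proof}
\emph{The spiked part.} The nonzero eigenvalues of $\bB$ are those of $\bB_0+n^{-1}\bX^\top\bU_1\bD_1\bU_1^\top\bX$. So for $x>\|\bB_0\|$, the number of $\lambda_j>x$ is the number of positive eigenvalues of $-\bN(x)-\bD_1^{-1}$. Take $x=\phi_k(1+s/\sqrt n)$ with $s$ fixed. Since $(x\um_n(x))'=O(x^{-2})$, we have $-x\um_n(x)=\phi_k/\alpha_k+o(n^{-1/2})$. By Lemma \ref{quad},
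\[
\sqrt n\,x\big(-\bN(x)-\bD_1^{-1}\big)=\bW_n+\sqrt n\Big(\frac{\phi_k}{\alpha_k}\bI-x\bD_1^{-1}\Big)+o_P(1).
\]
The $k$th block of the diagonal matrix on the right tends to $\bm\Delta_k-s\bI$. Its earlier entries tend to $+\infty$, and its later entries to $-\infty$. Since $\bW_n=O_P(1)$, a Schur complement shows that the count is $m_1+\dots+m_{k-1}$ plus the number of positive eigenvalues of $[\bW_n]_{kk}+\bm\Delta_k-s\bI+o_P(1)$. Apply this on arbitrarily fine finite grids of $s$. It follows that $(\gamma_j)_{j\in J_k}$ differs by $o_P(1)$ from the eigenvalues of $[\bW_n]_{kk}+\bm\Delta_k$.

\emph{The bulk part.} The same representation gives
\[
\frac{\det(z\bI-\bB)}{\det(z\bI-\bS_{22})}=\det\bD_1\cdot\det\big(z\bD_1^{-1}+z\bN(z)\big).
\]
The last determinant converges in probability to $(z\um)^M\ne0$, uniformly near $\cC$. Integrating $f_i$ against the logarithmic derivative yields $Z_{ni}=Q_n(f_i)+o_P(1)$.

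\emph{Independence.} We use a differential equation for the characteristic function, in the manner of Stein and Tikhomirov. Fix a symmetric $\bE$ and write $\tilde\bE=\bU_1\bE\bU_1^\top$. Then $\tr\bE\bW_n=n^{-1/2}\sum_j\omega_j$, where $\omega_j=\bx_j^\top\tilde\bE\bx_j-\tr\bE$, and $\E\omega_1^2$ tends to \eqref{W}. The variables $\omega_1^2$ are uniformly integrable in $n$. To see this, split each entry of $\bx_1$ into a bounded centered part and a centered part that is small in $L^4$.

First let $f=\sum_lb_l\log(x+\tau_l)$ be a finite real combination with large $\tau_l>0$. Put $\chi(s)=\E\exp(\mathrm iQ_n(f)+\mathrm is\tr\bE\bW_n)$ for $s\in[0,1]$. Let $q_l=q(-\tau_l)\ge0$ and $\bar q_l=n^{-1}\tr\bK(-\tau_l)$. By the last identity in \eqref{schur}, the exponent is $\mathrm i(\Lambda+\Lambda')$, where $\Lambda$ is independent of $\bx_1$ and
\[
\Lambda'=s\omega_1/\sqrt n+\sum_lb_l\big[\log(1+q_l)-\log(1+\bar q_l)\big].
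\]
Set $\delta=|\omega_1|/\sqrt n+\sum_l|q_l-\bar q_l|$, so that $\E\delta^2=O(1/n)$. Then
\[
\chi'(s)=\mathrm i\sqrt n\,\E\big[\omega_1e^{\mathrm i\Lambda}e^{\mathrm i\Lambda'}\big],\qquad
e^{\mathrm i\Lambda'}=1+\frac{\mathrm is\omega_1}{\sqrt n}+\mathrm i\sum_lb_l\frac{q_l-\bar q_l}{1+\bar q_l}+O(\delta\min(1,\delta)).
\]
The remainder contributes at most $C\sqrt n\|\delta\|_2\|\omega_1\min(1,\delta)\|_2$, which is $o(1)$ by uniform integrability. The matrix $\bK=\bK(-\tau_l)$ is bounded and $\tilde\bE$ has bounded trace norm, so
\[
\E_{\bx_1}\big[\omega_1(q_l-\bar q_l)\big]=n^{-1}\Big(2\tr\tilde\bE\bK+\beta\sum_t\tilde\bE_{tt}\bK_{tt}\Big)=O(1/n).
\]
Hence $\chi'(s)=-s\,\E\omega_1^2\,\chi(s)+o(1)$ uniformly in $s$, and $\chi(1)=\chi(0)\exp(-\E\omega_1^2/2)+o(1)$.

On the rectangle, the closed span of the functions $(z+\tau)^{-1}$ with large $\tau$ contains all polynomials, as one sees by expanding in $1/\tau$. By Runge's theorem it contains each $f_i'$. The CLT for $Q_n$ and the bound in Lemma \ref{nondeg} extend the last relation to every real combination $f$ of the $f_i$. Thus $(\bW_n,(Q_n(f_i))_i)\dto(\bW,\bm Z)$.
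\end{proof}

The next two lemmas determine the size of the minors of $\bA_n$. For $i<i'$, the function $g_i/g_{i'}$ is regularly varying with positive index. Potter's bounds \cite[Theorem 1.5.6]{BGT} give, for $x\ge y\to\infty$,
\begin{equation}\label{exchange}
g_{i'}(y)=o(g_i(y)),\qquad g_{i'}(x)g_i(y)\le C(y/x)^{(a_i-a_{i'})/2}g_i(x)g_{i'}(y).
\end{equation}

\begin{lemma}\label{vdm}
Let $x_1\ge\dots\ge x_L\to\infty$ be sequences whose consecutive ratios converge, with $L\le h$. There is a constant $\kappa\ne0$ with the following property. For every $L$-element set $I\subset\{1,\dots,h\}$ and all complex sequences with $z_j/x_j\to1$,
\[
\frac{\det(g_i(z_j))_{j\le L,\,i\in I}}{\prod_{j\le L}g_j(x_j)\prod_{j<l}(1-z_l/z_j)}\to
\begin{cases}\kappa,&I=\{1,\dots,L\},\\0,&\text{otherwise.}\end{cases}
\]
At coinciding points the quotient is defined by continuity.
\end{lemma}

\begin{proof}
Cut $\{1,\dots,L\}$ into groups at the places where $x_{j+1}/x_j\to0$. Let $y_b$ be the largest $x_j$ in the group $b$. For $j\in b$, the ratio $\zeta_j=z_j/y_b$ has a limit in $(0,1]$. If $j<l$ lie in different groups, then $1-z_l/z_j\to1$.

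Laplace's expansion writes the determinant as a signed sum of products of one minor for each group. The sum runs over the ways of distributing $I$ into sets $I_b$ with $|I_b|=|b|$. By Assumption \ref{A3} and Cauchy's formula for divided differences,
\[
\frac{\det(g_i(z_j))_{j\in b,\,i\in I_b}}{\prod_{j<l\text{ in }b}(1-z_l/z_j)}=(\kappa_{b,I_b}+o(1))\prod_{i\in I_b}g_i(y_b).
\]
Up to a nonzero factor, $\kappa_{b,I_b}$ is the determinant of the successive divided differences of the functions $\zeta^{a_i}$, $i\in I_b$, at the limits of the $\zeta_j$. A nontrivial real combination of $|b|$ distinct powers has at most $|b|-1$ positive zeros, counted with multiplicity, by Rolle's theorem and induction. Hence $\kappa_{b,I_b}\ne0$.

Any assignment other than $I_b=b$ can be brought to that one by moves of two kinds. One replaces an index by an unused smaller index. The other exchanges two wrongly ordered indices in different groups. By \eqref{exchange}, each move multiplies $\prod_b\prod_{i\in I_b}g_i(y_b)$ by a factor tending to infinity. So all other assignments are negligible compared with $I_b=b$. Finally, $g_j(y_b)/g_j(x_j)$ has a positive limit for $j\in b$.
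\end{proof}

\begin{lemma}\label{minor}
Let $S$ be any set of $h$ indices, and let $d_k$ be the number of pairs $(k,r)$ in $S$. Then $\det\bA_n[S]/w_n(d)$ has a finite limit. The limit is nonzero if and only if $S=S(d)$.
\end{lemma}

\begin{proof}
List the pairs in $S$ lexicographically as $(k_j,r_j)$, $j\le L$, and let $I=\{1,\dots,h\}\setminus S$. The case $L=0$ is trivial. Up to sign, $\det\bA_n[S]$ is the minor with these $L$ rows and the columns $I$.

Put $z_j=\phi_{k_j}(1+s_j/\sqrt n)$. The derivative of $f_i(z_j)$ in $s_j$ is $g_i(z_j)/(\sqrt n+s_j)$. By multilinearity, the minor is $\prod_jr_j^{-1}$ times the coefficient of $\prod_js_j^{r_j-1}$ in
\[
F_n(s)=\det(g_i(z_j))_{j\le L,\,i\in I}\Big/\prod_j(\sqrt n+s_j).
\]
Let $j<l$. If $k_j=k_l$, then $1-z_l/z_j=(s_j-s_l)/(\sqrt n+s_j)$. If $k_j<k_l$, then \eqref{phi} and Assumption \ref{A4} give $1-z_l/z_j\sim1-\alpha_{k_l}/\alpha_{k_j}$, uniformly for bounded complex $s$. Note that $L+\sum_k\binom{d_k}2=\sum_kd_k(d_k+1)/2$. Lemma \ref{vdm} with $x_j=\alpha_{k_j}$ now shows that, locally uniformly on $\mathbb C^L$,
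\[
\frac{F_n(s)}{w_n(d)}\to\kappa\,1_{\{I=\{1,\dots,L\}\}}\prod_{j<l,\ k_j=k_l}(s_j-s_l).
\]
The Taylor coefficients converge as well. In this product of Vandermonde determinants, the coefficient of $\prod_js_j^{r_j-1}$ is $\pm1$ if $\{r_j:k_j=k\}=\{1,\dots,d_k\}$ for every $k$. Otherwise it is zero.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{minor}, $\det\bA_n[S]\asymp w_n(d)$, so $\bA_n[S]$ is eventually invertible. The rows of $\bA_n\bA_n[S]^{-1}$ indexed by $S$ form the identity matrix. For $t\notin S$, Cramer's rule shows that the $(t,s)$ entry is $\pm\det\bA_n[S']/\det\bA_n[S]$, where $S'$ is $S$ with $s$ replaced by $t$. By Lemma \ref{minor} and the dominance of $d$, this ratio converges. Its limit is nonzero exactly when $S'=S(d')$ with $w_n(d')\asymp w_n(d)$, that is, with $d'$ dominant.

Let $\bm\xi_n$ have the coordinates $\sum_{j\in J_k}\gamma_j^r$ and $Z_{ni}$. Lemma \ref{joint} gives $\bm\xi_n\dto\bm\xi$. By Assumption \ref{A3}, for each $r\ge1$,
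\begin{equation}\label{deriv}
x^rf_i^{(r)}(x\zeta)/g_i(x)\to(a_i-1)\cdots(a_i-r+1)\,\zeta^{a_i-r}
\end{equation}
locally uniformly in $\zeta$. Taylor's formula therefore gives
\[
\bY_n=\bA_n^\top\bm\xi_n+\bm r_n,\qquad|r_{ni}|\le O_P(n^{-(h+1)/2})\sum_kg_i(\phi_k).
\]
We must control this remainder in every direction, including those in which the main terms cancel. At $\zeta=1$, the limits in \eqref{deriv} with $r,i\le h$ form a matrix that is row equivalent to the Vandermonde matrix of $a_1,\dots,a_h$. It is thus invertible. Hence, for all $\bm b\in\mathbb R^h$, all $k$ and large $n$,
\[
\sum_i|b_i|g_i(\phi_k)\le C\sum_{r=1}^h\Big|\sum_ib_i\phi_k^rf_i^{(r)}(\phi_k)\Big|\le Cn^{h/2}|\bA_n\bm b|.
\]
So $|\bm b^\top\bm r_n|\le O_P(n^{-1/2})|\bA_n\bm b|$ uniformly in $\bm b$. If $\bm b$ is a column of $\bA_n[S]^{-1}$, then $|\bA_n\bm b|=O(1)$. Consequently
\[
(\bA_n[S]^\top)^{-1}\bY_n=(\bA_n\bA_n[S]^{-1})^\top\bm\xi_n+o_P(1)\dto\bm\eta .
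\]

The $\xi_t$ are linearly independent homogeneous polynomials of positive degree in the nondegenerate Gaussian vector of Lemma \ref{nondeg}. Hence no nontrivial combination of the $\eta_s$ is constant.

Write $\bm\eta_n$ for the left side of the last display. Any affine image of $\bY_n$ has the form $\bC_n\bm\eta_n+\bm b_n$. Suppose that it converges in law. If $\|\bC_n\|\to\infty$ along a subsequence, division by $\|\bC_n\|$ would produce $\bC\ne0$ with $\bC\bm\eta$ constant, which is impossible. So $\bC_n$ is bounded, and hence so is $\bm b_n$. The limit is therefore an affine image of $\bm\eta$. \qed

\subsection{Proof of Theorem \ref{part}}

Let $A(j)=a_1+\dots+a_j$, which is strictly increasing and concave. With $s_k=t_k-t_{k+1}>0$ and $t_{K+1}=0$,
\[
\Pi(d)=\sum_ks_kA(\sigma_k)-\sum_kd_k(d_k+1)/4 .
\]

(a) Distinct profiles give distinct affine functions of $(s_k)$, so ties occur only on finitely many hyperplanes. If $d_k<d_{k+1}$, exchanging these two entries increases $\sigma_k$ and changes no other term. Such a profile is not a maximizer.

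(b) The region where a nonincreasing profile $d^*$ is the unique maximizer is defined by finitely many strict linear inequalities. It remains to find a point in it. Choose $\rho_1>\dots>\rho_K>\rho_{K+1}=0$ with $d_k^*<2\rho_k<d_k^*+1$. Put $\hat a_k=a_{\max(\sigma_k^*,1)}$ and $s_k=(\rho_k-\rho_{k+1})/\hat a_k$. Concavity gives $A(\sigma_k)-A(\sigma_k^*)\le\hat a_k(\sigma_k-\sigma_k^*)$. Summation by parts then yields
\[
\Pi(d)-\Pi(d^*)\le\sum_k\big[\varphi_k(d_k)-\varphi_k(d_k^*)\big],\qquad\varphi_k(j)=\rho_kj-j(j+1)/4 .
\]
The increment $\varphi_k(j)-\varphi_k(j-1)=\rho_k-j/2$ is positive for $j\le d_k^*$ and negative for $j>d_k^*$. So the right side is negative unless $d=d^*$.

(c) By \eqref{W}, the $\bG_k$ are now independent centered normal variables. Rescaling them and whitening $(Z_{\sigma_K+1},\dots,Z_h)$ turns the law of $\bm\eta$ into $\mathcal L_\pi$. A partition of $h$ has at most $\lfloor h/2\rfloor$ parts larger than one. Taking these parts as $d$, padded with zeros, and using (b) shows that the partition occurs.

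If $P$ is a polynomial of exact degree $r\ge1$ in a nondegenerate Gaussian vector, then
\begin{equation}\label{growth}
\|P\|_{L^q}\asymp q^{r/2}\qquad(q\to\infty).
\end{equation}
Indeed, $|P(x)|\le C(1+|x|)^r$ everywhere, and $|P(x)|\ge|x|^r/C$ for large $x$ in an open cone. Thus, under $\mathcal L_\pi$, the linear combinations of coordinates whose $L^q$ norm is $O(q^{r/2})$ form a space of dimension $\sum_k\min(\pi_k,r)$. These dimensions are affine invariants, and they determine $\pi$. \qed

\subsection{Proof of Corollary \ref{conj}}

Clearly (ii) implies (i). If (i) holds, the vector $\bm\eta$ attached to any dominant $d$ is Gaussian, by the last assertion of Theorem \ref{main}. If $d_k\ge2$, its coordinate $\eta_{(k,2)}$ has degree at least two, which contradicts \eqref{growth}. So (i) implies (iii).

Under (iii), $\theta_{ts}=0$ for all $t=(k,r)$ with $r\ge2$. Hence $\bm\eta$ is centered, Gaussian and nondegenerate. With $\bC_n=(\bA_n[S]^\top)^{-1}$, its covariance matrix is the limit of $\bC_n\Ps_n\bC_n^\top$. The vector $\Ps_n^{-1/2}\bY_n$ is a deterministic orthogonal image of $(\bC_n\Ps_n\bC_n^\top)^{-1/2}\bC_n\bY_n$, which proves (ii).

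For the last claim, let $\bA_n'$ be $\bA_n$ without the rows with $r\ge2$. By Lemma \ref{nondeg}, $\bm b^\top\Ps_n\bm b\asymp|\bA_n'\bm b|^2$ uniformly in $\bm b$. Monotonicity gives $g_i(\alpha_k)\le C(1+g_i(\alpha_1))$. Thus $[\Ps_n]_{ii}\asymp1+g_i(\alpha_1)^2/n$ and $[\Ps_n^{-1}]_{ii}=O(1)$. Since $1/\lambda_{\min}(\tilde\Ps_n)\asymp\sum_i[\Ps_n]_{ii}[\Ps_n^{-1}]_{ii}$, the condition $n\lambda_{\min}(\tilde\Ps_n)\to\infty$ is equivalent to
\begin{equation}\label{star}
n^{-1}g_i(\alpha_1)\,[\Ps_n^{-1}]_{ii}^{1/2}\to0\qquad(1\le i\le h).
\end{equation}

Assume \eqref{star}. We have $|b_i|\le C[\Ps_n^{-1}]_{ii}^{1/2}|\bA_n'\bm b|$, so \eqref{deriv} gives $[\bA_n\bm b]_{(k,2)}=o(|\bA_n\bm b|)$ uniformly in $\bm b$. If a dominant $d$ had $d_k\ge2$, the corresponding column $\bm b$ of $\bA_n[S(d)]^{-1}$ would satisfy $[\bA_n\bm b]_{(k,2)}=1$ and $|\bA_n\bm b|=O(1)$. This contradiction proves (iii).

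Conversely, assume (iii) and put $\bar w_n=\max_dw_n(d)$. By the Cauchy--Binet formula and Lemma \ref{minor}, $\det(\bA_n'^\top\bA_n')\asymp\bar w_n^2$. The same formula bounds $[\Ps_n^{-1}]_{ii}^{1/2}$ by $C\max|\mathsf M|/\bar w_n$. Here $\mathsf M$ runs over the minors with rows $(k_1,1),\dots,(k_L,1)$, where $k_1<\dots<k_L$ and $0\le L<h$, and with columns $i_1<\dots<i_L$ different from $i$. Apply Lemma \ref{minor} to the kernels $f_{i_1},\dots,f_{i_L}$, and then use \eqref{exchange}. This gives
\[
\frac{g_i(\alpha_1)}n|\mathsf M|\le Cn^{-1-L/2}g_1(\alpha_1)\prod_{j\le L}g_{j+1}(\alpha_{k_j})\prod_{j<l}\Big(1-\frac{\alpha_{k_l}}{\alpha_{k_j}}\Big).
\]
Let $d'$ be the profile that counts the occurrences of each $k$ in $(1,k_1,\dots,k_L)$. All factors $1-\alpha_l/\alpha_1$ with $l>1$ are bounded below by hypothesis. If $d_1'=2$, the right side is $O(w_n(d'))$, which is $o(\bar w_n)$ by (iii). If $d_1'=1$, it is $O(n^{-1/2}w_n(d'))=o(\bar w_n)$. This proves \eqref{star}. \qed

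\begin{thebibliography}{99}
\bibitem{BS04} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004), 553--605.
\bibitem{BS10} Z. D. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{BY} Z. D. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 44 (2008), 447--474.
\bibitem{BU} S. Barthelm\'e and K. Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 17--57.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{CHP} T. T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48 (2020), 1255--1280.
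\bibitem{DX} M. Drton and H. Xiao. Wald tests of singular hypotheses. \emph{Bernoulli} 22 (2016), 38--59.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280 (2001), 47--51.
\bibitem{JB} D. Jiang and Z. D. Bai. Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. \emph{Bernoulli} 27 (2021), 274--294.
\bibitem{Lan} N. S. Landkof. \emph{Foundations of Modern Potential Theory}. Springer, 1972.
\bibitem{LBHS} Z. Liu, Z. D. Bai, J. Hu and H. Song. CLT for LSS of sample covariance matrices with unbounded dispersions. arXiv:2106.10135, 2021.
\bibitem{LHBS} Z. Liu, J. Hu, Z. D. Bai and H. Song. A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. \emph{Ann. Statist.} 51 (2023). Numbering as in arXiv:2212.05896.
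\bibitem{NY} J. Najim and J. Yao. Gaussian fluctuations for linear spectral statistics of large random covariance matrices. \emph{Ann. Appl. Probab.} 26 (2016), 1837--1887.
\bibitem{Yin} Y. Yin. Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. \emph{Bernoulli} 28 (2022). arXiv:2104.03417.
\bibitem{ZZPZ} Z. Zhang, S. Zheng, G. Pan and P.-S. Zhong. Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. \emph{Ann. Statist.} 50 (2022). arXiv:2009.11010.
\bibitem{ZBY} S. Zheng, Z. D. Bai and J. Yao. Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. \emph{Ann. Statist.} 43 (2015), 546--591.
\bibitem{ZY} T. Zhou and Y. Yin. When standardization spreads factor variation across the spectrum. arXiv:2610.30082, 2026.
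\end{thebibliography}
\end{document}
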